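\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IR}{\operatorname{IR}}
\newcommand{\Var}{\operatorname{Var}}

\title{Maximal information ratio of market making\\ with limit and market orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the information ratio (mean over standard deviation of the terminal profit) can be raised in the market making model of Guilbaud and Pham. We take a driftless Brownian mid-price, a time-homogeneous irreducible spread chain, bounded inventory and no rebates. The optimal policies known for this model never look at the price. For every such price-blind strategy the ratio is at most of order $\sqrt T$ in the horizon $T$, whereas general strategies can make it exponentially large.

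When the spread is one tick, both sides are executed at the same rate and there is no fixed fee, we solve the associated stationary free boundary problem. The best ratio then satisfies $\frac12e^{\kappa T}\le 1+\IR^2\le e^{\kappa T}$ at every horizon, with an explicit $\kappa$. In the same book we find the sharp constant for price-blind strategies, and the exact exponent when a positive fixed fee is charged on market orders and at liquidation.

For a general spread chain, with price improvement and fixed fees, we identify the long-horizon mean-variance frontier at every positive profit rate below the maximal one. The least variance grows linearly for price-blind strategies and decays exponentially for general ones. The two rates are Legendre-type transforms of the long-run values of the inventory penalty criterion and of the exponential utility criterion.
\end{abstract}

\section{Introduction}

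A market maker in a limit order book earns the bid-ask spread and bears the price risk of the inventory that she holds between executions. Her performance is commonly summarized by the \emph{information ratio}, the mean of her terminal profit divided by its standard deviation. A finer summary is the \emph{efficient frontier}, the least variance compatible with a given mean.

Guilbaud and Pham \cite{GP} introduced a model in which the spread is a Markov chain, limit orders may improve the best quote by one tick, and market orders are impulse controls. They treat two criteria in detail: expected profit with a running inventory penalty, and exponential utility. For both, the optimal policy depends only on time, inventory and spread. They then assess the penalized policies by their simulated information ratio, and draw a frontier by varying the penalty. Neither criterion optimizes this ratio, so one may ask how much better any strategy could do in their model.

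The same two criteria underlie most of the literature that follows Avellaneda and Stoikov \cite{AS,GLF}. The objectives called mean-variance in \cite{GP2} and in the recent work \cite{GMP} penalize the variance of the gains on inventory, which is not the variance of the profit. The true mean-variance functional is dynamically inconsistent (see \cite{Feys} for market making), and we consider it in the precommitment sense. In the Black--Scholes market this problem reduces to approaching a target in mean square, and the best ratio grows exponentially \cite{Ric,ZL}. Proportional costs, without limit orders, are studied in \cite{DXZ}, and the gain from reacting to the price in mean-variance execution in \cite{LA}. The closest work to our Section 3 is that of K\"uhn and Stroh \cite{KS} on Merton's problem. There, limit orders move the portfolio to the boundary of a region and market orders keep it inside. We borrow this geometry, as well as the use of a stationary solution to get finite-horizon bounds (see e.g.\ \cite{GM}). Closest to our Section 4 is the duality between shortfall probabilities and risk-sensitive control in frictionless markets \cite{HNS,Nag}. Its general statement \cite[Theorem 3.2]{Pham} assumes a differentiable long-run value, in a setting with a convex set of controls. We are not aware of earlier sharp bounds on the information ratio, or on the true frontier, in a market making model.

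In this paper we prove such bounds for a driftless Brownian mid-price with volatility $\sigma$, a time-homogeneous irreducible spread chain, bounded inventory and no rebates. Consider first a spread equal to one tick $\delta$, with execution rate $\lambda$ on each side, and put $\beta=\lambda\delta^2/\sigma^2$. Strategies that ignore the price, like those of \cite{GP}, satisfy $\IR^2\le\lambda\beta T$, and the constant is sharp. Without a fixed fee, the supremum over all strategies satisfies, for every $T$,
\[
\Big(1-\frac{\kappa}{2\lambda}\Big)e^{\kappa T}\le 1+\IR^2\le e^{\kappa T},
\qquad
\kappa=\frac{4\lambda\beta}{2+3\beta+\sqrt{\beta^2+8\beta+4}}\quad\mbox{if }\beta\le2+\sqrt5 .
\]
A second formula gives $\kappa$ above this threshold, and $\kappa<\lambda$ in all cases. A positive fixed fee, which as in \cite{GP} is also charged at liquidation, leads to another explicit exponent. It does not depend on the size of the fee, and is about $\kappa/2$ for small $\beta$.

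We then allow a random spread, price improvement and fixed fees, and consider mean profits proportional to $T$. We show that each criterion of \cite{GP} determines one frontier as $T\to\infty$. The inventory penalty gives the frontier of price-blind strategies, and exponential utility gives that of all strategies. Fixed fees and discrete quotes make the problem non-convex, and our lower bound on the variance uses neither convexity of the controls nor differentiability of the value.

The paper is organized as follows. Section 2 describes the model and gives first bounds. Section 3 solves the one-tick book without fixed fee. Section 4 derives the two frontiers and applies them to the one-tick book. Section 5 gives numerical values.

\section{The model}

\subsection{Price, spread and order flow}

We work on the canonical product space of the following independent objects: a Brownian motion $B$; an irreducible Markov chain $S$ on $\{\delta,\dots,m\delta\}$ with constant jump rates $r_{ij}$; two Poisson random measures $\Pi^b,\Pi^a$ on $\R_+\times[0,\bar\lambda]$ with Lebesgue intensity; and a sequence of uniform variables, known at time $0$ and used for randomization. The mid-price is $P=P_0+\sigma B$ with $\sigma>0$, and $S$ is the spread. We write $\Pi_t$ for the total number of points of $\Pi^b$ and $\Pi^a$ up to time $t$. The filtration $(\Fc_t)$ is generated by all these objects, and $(\Gc_t)$ by all of them except $B$.

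A limit order is placed at the best quote or, if $S>\delta$, improves it by one tick. With quote $q$ and spread $s$, it is executed at rate $\lambda^b(q,s)>0$ on the bid side and $\lambda^a(q,s)>0$ on the ask side. The constant $\bar\lambda$ is the largest of these rates.

\subsection{Limit and market order strategies}

A strategy consists of predictable quotes $Q^b,Q^a$ and sizes $L^b,L^a\in[0,\bar\ell]$, and of market orders of $\Fc_{\tau_n}$-measurable sizes $\zeta_n\in[-\bar e,\bar e]$ at stopping times $\tau_n$. For $j\in\{a,b\}$, a point $(t,u)$ of $\Pi^j$ is an execution if $u\le\lambda^j(Q^j_t,S_{t-})$, and $N^j$ counts these executions. Several market orders may be sent at one date, after any execution or spread jump at that date. Each pays half the spread per share and a fixed fee $\eps\ge0$.

The cash $X$ and the inventory $Y$ start from zero. We require that the number of market orders on $[0,T]$ be square integrable, and that $|Y|\le\bar y$ after every transaction. The numerical study of \cite{GP} also works with such a bound. The constants $\bar\ell,\bar e,\bar y$ are positive and finite. A strategy is \emph{price-blind} if it is a strategy for the filtration $(\Gc_t)$. This class contains all feedback policies in $(t,Y,S)$.

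The wealth $W=X+YP$ is $W_t=\sigma\int_0^tY_u\,dB_u+A_t$, where
\[
A_t=\sum_{j\in\{a,b\}}\int_0^t\Big(\frac{S_{u-}}2-\delta1_{\{Q_u^j\ \mathrm{improved}\}}\Big)L_u^j\,dN_u^j
-\sum_{\tau_n\le t}\Big(|\zeta_n|\frac{S_{\tau_n}}2+\eps\Big).
\]
The terminal profit is given by the liquidation function of \cite{GP}:
\begin{equation}\label{G}
G_T=W_T-|Y_T|\frac{S_T}2-\eps .
\end{equation}
We denote by $\IR_T$ the supremum of $\E[G_T]/\sqrt{\Var G_T}$ over the strategies with $\E[G_T]>0$, and by $\IR^0_T$ the same supremum over price-blind strategies. An empty supremum is $0$.

Three constants will be used throughout:
\[
\Delta=m\delta\bar\ell/2,\qquad b=2\bar\lambda\Delta,\qquad c=m\delta\bar y/2+\eps\lceil\bar y/\bar e\rceil .
\]
Any inventory can be opened or closed by market orders at a cost of at most $c$, and $W_T-c\le G_T\le W_T$. An execution raises $W$ by an amount in $[0,\Delta]$. Hence $W_0\le0$ and, for stopping times $\rho\le\rho'$,
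\begin{equation}\label{incr}
W_{\rho'}-W_\rho\le\sigma\int_\rho^{\rho'}Y_u\,dB_u+\Delta\cdot(\Pi_{\rho'}-\Pi_\rho).
\end{equation}
The right side has drift $b$. Finally, since the space is canonical, we may condition on $\Fc_t$ and regard the continuation of a strategy as a strategy started from $(Y_t,S_t)$.

\subsection{First bounds}

Consider the process $W-|Y|S/2$. A market order cannot raise it, by the triangle inequality. An execution of size $\ell$ that takes the inventory from $y$ to $y'$ raises it by at most $(\ell+|y|-|y'|)S/2$. This is zero on the side that increases $|y|$, and at most $|y|S$ on the other side. Therefore
\begin{equation}\label{dom}
G_T+\eps\le\int_0^T|Y_{t-}|\,d\Xi_t,\qquad d\Xi_t=\sigma\,d\tilde B_t+S_{t-}\,d\tilde N_t-\tfrac12\,dS_t,\quad \Xi_0=0,
\end{equation}
where $(d\tilde B,d\tilde N)$ equals $(dB,dN^a)$ if $Y_{t-}\ge0$ and $(-dB,dN^b)$ otherwise. The process $\tilde B$ is a Brownian motion, and the drift of $\Xi$ is at most
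\[
\vartheta=\delta\max_{1\le i\le m}\Big[\bar\lambda i+\frac12\sum_{j\ne i}r_{ij}(i-j)\Big]>0 .
\]

\begin{Proposition}\label{first}
For every $T$, we have $(\IR_T^0)^2\le\vartheta^2T/\sigma^2$ and $1+\IR_T^2\le e^{\vartheta^2T/\sigma^2}$.
\end{Proposition}

\begin{proof}
By \eqref{dom}, every strategy satisfies
\begin{equation}\label{mean}
\E[G_T]\le\vartheta\,\E\int_0^T|Y_t|\,dt .
\end{equation}
For a price-blind strategy, $G_T$ is Gaussian given $\Gc_T$, and
\begin{equation}\label{var}
\Var G_T=\sigma^2\,\E\int_0^TY_t^2\,dt+\Var\big(A_T-|Y_T|S_T/2\big).
\end{equation}
The first bound follows from the Cauchy--Schwarz inequality. For the second we argue as Hansen and Jagannathan \cite{HJ}. Let $\mathcal D=\exp(-\vartheta\tilde B_T/\sigma-\vartheta^2T/(2\sigma^2))$. Under the measure with density $\mathcal D$ the drift of $\Xi$ is nonpositive, so $\E[\mathcal DG_T]\le0$. Thus $\E[G_T]\le-\operatorname{Cov}(\mathcal D,G_T)$, and $\Var\mathcal D=e^{\vartheta^2T/\sigma^2}-1$.
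\end{proof}

\section{Optimal information ratio in a one-tick book}

\subsection{Problem formulation and result}

The \emph{one-tick book} is the case $m=1$, $\lambda^a=\lambda^b=\lambda$. Put $\beta=\lambda\delta^2/\sigma^2$, and define $a\in(\frac12,1)$ as follows. If $\beta\le2+\sqrt5$, then
\begin{equation}\label{a1}
a=\frac{\beta+\sqrt{\beta^2+8\beta+4}}{4\beta+2},\qquad\mbox{the positive root of }\ 1-a^2=\beta a(2a-1).
\end{equation}
If $\beta>2+\sqrt5$, then
\begin{equation}\label{a2}
a=\frac{\omega^2}{2(\omega^2-2)},\qquad\mbox{where $\omega>1+\sqrt5$ solves }\
\frac{\omega^2-2}{2\omega^2}\Big(\omega+\log\frac{\omega^2-2}{2\omega+2}\Big)^2=\beta .
\end{equation}
The left side of the last equation increases from $2+\sqrt5$ to infinity, so $\omega$ is well defined.

\begin{Theorem}\label{main}
Consider the one-tick book with $\eps=0$, and let $\kappa=2\lambda(1-a)$. For every $T>0$ and all $\bar\ell,\bar e,\bar y$,
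\[
a\,e^{\kappa T}\le1+\IR_T^2\le e^{\kappa T}.
\]
The upper bound also holds when $\eps>0$.
\end{Theorem}

We use the classical reduction to a quadratic target. If $G$ has positive mean and finite positive variance, then
\begin{equation}\label{target}
\min_{K>0}\frac{\E[(K-G)^2]}{K^2}=\Big(1+\frac{\E[G]^2}{\Var G}\Big)^{-1}.
\end{equation}
Given $K$, we take as state variables
\[
Z_t=K-W_t,\qquad x_t=\delta|Y_t|/2,\qquad\mbox{so that }\ K-G_T=Z_T+x_T+\eps .
\]
An execution of size $2l/\delta$ moves $(z,x)$ to $(z-l,x+l)$ on the side that increases $|Y|$, and to $(z-l,|x-l|)$ on the other side. A market order of that size moves it to $(z+l+\eps,|x\pm l|)$. Between transactions $x$ is constant and $dZ=-\sigma Y\,dB$, with $\frac12\sigma^2Y^2=2\lambda x^2/\beta$.

\subsection{Stationary dynamic programming equation}

For $\eps=0$, a function $e^{-\kappa(T-t)}V(z,x)$ solves the dynamic programming equation of the target problem if
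\[
\min\Big[\kappa V+\frac{2\lambda}\beta x^2V_{zz}+\lambda\sum_\pm\Big(\inf_{l\ge0}V(z-l,|x\pm l|)-V\Big),\ V_z-V_x,\ V_z+V_x\Big]=0 .
\]
We look for $V=x^2F(z/x)$, with market orders used when $z/x$ is below a free boundary $u_*$. The next lemma contains all that the verification will need. Put
\[
\nu=\sqrt{\beta a},\qquad \bar a=1-a,\qquad f(u)=\tfrac12(u+1)_+^2+\tfrac12(u-1)_+^2 .
\]

\begin{Lemma}\label{F}
There are $u_*>0$ and $F\in C^1(\R)\cap C^2(\R\setminus\{-1\})$ such that:
\begin{itemize}
\item[(i)] $F(u)=a(u+1)_+^2$ for $u\le u_*$, and $F(u)=u^2+C_1+C_2e^{-\nu u}$ for large $u$;
\item[(ii)] $F''$ is nondecreasing on $(-1,\infty)$, with values in $[2a,2]$;
\item[(iii)] $g:=F''/\nu^2+f-F$ vanishes outside $[-1,u_*)$, and decreases to $0$ on $(-1,u_*]$;
\item[(iv)] $(u-1)F'(u)\le2F(u)\le(u+1)F'(u)$ for all $u$.
\end{itemize}
\end{Lemma}

\begin{proof}
Set $F=a(u+1)_+^2$ for $u<u_*$ and $F=f+\psi/\nu^2$ for $u\ge u_*$. Here $\psi$ will be a $C^1$ function that increases from $\psi(u_*)=2a$ to $2$ and solves $\psi''=\nu^2(\psi-f'')$ for $u\ne1$. Then $F''=\psi$ and $g=0$ on $(u_*,\infty)$. For (i) and (ii), it remains to choose $u_*$ and $\psi$ so that $F$ and $F'$ are continuous at $u_*$.

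\emph{Case $\beta\le2+\sqrt5$.} Take
\[
u_*=\frac a{\bar a}-\frac1\nu,\qquad\psi(u)=2-2\bar a\,e^{-\nu(u-u_*)} .
\]
By \eqref{a1}, $\nu^2=(1-a^2)/(2a-1)$ and $a/\bar a=1+(1+a)/\nu^2$. Hence $u_*-1=(1+a-\nu)/\nu^2$. This is nonnegative exactly when $a^2+a\ge1$, which by \eqref{a1} means $\beta\le2+\sqrt5$. So $f=u^2+1$ on $[u_*,\infty)$, and
\begin{align*}
F'(u_*+)-2a(u_*+1)&=2(\bar au_*+\bar a/\nu-a)=0,\\
F(u_*)-a(u_*+1)^2&=\bar a(u_*-a/\bar a)^2-a/\bar a+1+2a/\nu^2=0 .
\end{align*}

\emph{Case $\beta>2+\sqrt5$.} Let $a_0=a-\frac12=1/(\omega^2-2)$ and $u_*=\omega/\nu-1$. By \eqref{a2}, $2\nu-\omega=\log\frac{\omega^2-2}{2\omega+2}\in(0,\omega)$. Hence $u_*\in(0,1)$ and $\frac12e^{\nu(u_*-1)}=a_0(\omega+1)$. Take
\[
\psi(u)=-a_0(\omega-1)e^{-\nu(u-u_*)}+
\begin{cases}1+\frac12e^{\nu(u-1)},&u\le1,\\[2pt] 2-\frac12e^{-\nu(u-1)},&u\ge1.\end{cases}
\]
Then $\psi(u_*)=2a$ and $\psi'(u_*)=2a_0\omega\nu$. Since $a_0\omega^2=2a$, we get
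\[
F'(u_*+)=(1+2a_0)\frac\omega\nu=2a(u_*+1),\qquad F(u_*)=\frac{\omega^2/2+2a}{\nu^2}=a(u_*+1)^2 .
\]

We turn to (iii). In both cases $u_*<a/\bar a$. On $(-1,u_*)$ the derivative $g'$ equals $(1-2a)(u+1)$ for $u\le1$ and $2(\bar au-a)$ for $u\ge1$, so it is negative. Moreover $g(u_*)=0$, and $g=0$ on $(-\infty,-1)$.

Assertion (iv) is trivial for $u\le-1$. For $u>-1$, (ii) gives $F'(u)\le(u+1)F''(u)$. Thus $(u+1)F'-2F$ is nondecreasing, and it vanishes at $-1$. The function $2F-(u-1)F'$ is nonnegative for $u\le1$, because $F,F'\ge0$. On $[1,\infty)$ it is $C^1$ with piecewise second derivative $-(u-1)F'''\le0$, and it equals $2u+O(1)$ at infinity. Being concave and bounded below there, it is nondecreasing, hence nonnegative.
\end{proof}

Define $V(z,x)=x^2F(z/x)$ for $x>0$, and $V(z,0)=z_+^2$. By (i) and (ii), $V$ is continuous and nondecreasing in $z$, and
\begin{equation}\label{sand}
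a(z+x)_+^2\le V(z,x)\le(z+x)_+^2,\qquad\mbox{with equality on the left if }z\le u_*x .
\end{equation}
For $x>0$ and $u=z/x$, (iv) gives
\begin{equation}\label{grad}
V_z-V_x=x\big[(u+1)F'-2F\big]\ge0,\qquad V_z+V_x=x\big[2F-(u-1)F'\big]\ge0 .
\end{equation}

\subsection{Verification}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: upper bound.} Fix $\eps\ge0$, a strategy and $K>0$. By \eqref{grad} and monotonicity in $z$, no market order decreases $V(Z,x)$. (An order that changes the sign of $Y$ is split at $Y=0$.) Let $V^+$ and $V^-$ be the values that $V$ would take after an execution on the increasing side and on the other side. The sum $z+x$ is unchanged in the first case, and becomes at least $z-x$ in the second. By \eqref{sand},
\begin{equation}\label{fills}
V^+\ge a(z+x)_+^2,\qquad V^-\ge a(z-x)_+^2 .
\end{equation}
The process $x$ is piecewise constant and $V(\cdot,x)$ has a Lipschitz derivative, so It\^o's formula applies. Its local martingale terms are martingales, since $Y$ is bounded and $\sup_{t\le T}|Z_t|\in L^2$. Apart from market orders, $e^{\kappa t}V(Z_t,x_t)$ has drift $e^{\kappa t}$ times
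\begin{equation}\label{drift}
\frac{2\lambda}\beta x^2V_{zz}+\lambda(V^++V^-)-2\lambda aV\ \ge\ 2\lambda a\,x^2g(z/x)\ \ge\ 0,
\end{equation}
where $x^2g(z/x)$ is read as $0$ if $x=0$. Hence
\[
K^2=V(K,0)\le e^{\kappa T}\,\E[V(Z_T,x_T)]\le e^{\kappa T}\,\E[(K-G_T)^2],
\]
and \eqref{target} gives the upper bound.

\emph{Step 2: a nearly optimal strategy.} Let $\eps=0$ and $K=1$, and ignore for now the bounds $\bar\ell,\bar e,\bar y$. Fix $u'\in(0,u_*)$. In state $(z,x)$, use the following rules.
\begin{itemize}
\item On the increasing side (both sides if $x=0$), post $l=(z-u_*x)_+/(1+u_*)$.
\item On the other side, post $l=x+(z-x)/(1+u_*)$ if $z>x$. If $z\le x$, post $l=(z+x)/2$; when that order is executed, $z+x$ becomes $0$, and we close the inventory at market and stop.
\item When $z/x$ falls to $u'$, reduce the inventory at market so that $z/x=u_*$.
\end{itemize}
Every execution of positive size leads to $z=u_*x$ or to a stop. So $z\ge u'x$ until we stop, and both inequalities in \eqref{fills} are equalities. The market orders leave $z+x$ and $V$ unchanged. Between two executions, consecutive market orders are separated by price moves of size $(u_*-u')\delta/2$, all in the same direction. Their total number is thus at most $C(1+\Pi_T)(1+\sup_{t\le T}|B_t|)$, which is square integrable.

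Let $D=Z+x$. For $n>1$, let $\rho_n$ be the first time that $D$ reaches $n$; at that time we close the inventory and stop. The process $D$ is nonnegative and has no upward jumps, and $1-G_T=D_{T\wedge\rho_n}$. The inventory and all order sizes are at most $2D/\delta\le 2n/\delta$.

For this strategy the first inequality in \eqref{drift} is an equality. Since $V\ge ax^2$ for $z\ge0$, the left side of \eqref{drift} is at most $\theta V$, where $\theta=2\lambda g(u')$. So $e^{(\kappa-\theta)t}V(Z_t,x_t)$, stopped at $\rho_n$, is a nonnegative supermartingale, and \eqref{sand} gives
\[
a\,\E[D_T^2;\,\rho_n>T]\le e^{-(\kappa-\theta)T}.
\]
From $|Y|\le2D/\delta$, It\^o's formula and Gronwall's lemma, we get $\E[D_{T\wedge\rho_n}^4]\le e^{24\sigma^2T/\delta^2}$. Therefore
\[
\E[(1-G_T)^2]\le a^{-1}e^{-(\kappa-\theta)T}+n^{-2}e^{24\sigma^2T/\delta^2}.
\]
The right side tends to $a^{-1}e^{-\kappa T}$ as $n\to\infty$ and $u'\uparrow u_*$. If this limit is at least $1$, there is nothing to prove. Otherwise $\E[G_T]>0$ eventually, and \eqref{target} applies. Finally, multiply all sizes by a small constant. This enforces the bounds $\bar\ell,\bar e,\bar y$ and, as $\eps=0$, preserves the information ratio.
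\end{proof}

\begin{Remark}
The strategy keeps the inventory below a multiple of the distance to the target. It sends market orders after \emph{favourable} price moves, since these reduce that distance. The value $\beta=2+\sqrt5$ is the one at which $u_*=1$. Above it, a single execution suffices to reach the target from the free boundary.
\end{Remark}

\section{Efficient frontiers}

We return to the general model of Section 2, with any $\eps\ge0$. Define
\[
\Vc_T(\mu)=\inf\{\Var G_T:\ \E[G_T]\ge\mu T\},
\]
and let $\Vc_T^0(\mu)$ be the same infimum over price-blind strategies.

\subsection{Long-run values of the two criteria}

For $\gamma\ge0$ and $\eta>0$, the criteria of \cite{GP} have the long-run values
\[
\Theta(\gamma)=\lim_{T\to\infty}\frac1T\sup\E\Big[G_T-\gamma\int_0^TY_t^2\,dt\Big],\qquad
\Lambda(\eta)=-\lim_{T\to\infty}\frac1T\log\inf\E\big[e^{-\eta G_T}\big].
\]
The maximal profit rate is $\bar\mu=\Theta(0)$. We shall use three operations on strategies.

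\emph{Delay.} A strategy on $[0,h]$ designed for the initial spread $s'$ can be used from any other spread: wait until $S$ hits $s'$, then follow it until time $h$. Let $\bar H$ be the largest mean hitting time of the chain. By the strong Markov property and \eqref{incr}, the delay lowers $\E[W_h]$ by at most $b\bar H$. It does not raise $\E\int_0^hY_t^2dt$.

\emph{Truncation.} Cease all trading after the $n$-th market order. Then $A_h$ and $W_h$ have all exponential moments. As $n\to\infty$, $\E[W_h]=\E[A_h]$ and $\E\int_0^hY_t^2dt$ tend to their original values, by dominated convergence.

\emph{Stopping at a target.} Let $e_0=\min(\bar e,\bar y)$. A batch of $n$ round trips at market, of common size $e\in(0,e_0]$, costs $n(eS+2\eps)$. These costs cover all large numbers. So there is a constant $c_0$ such that, from any state, one can close the inventory at any prescribed total cost not less than $c_0$. Given $K>0$, follow a strategy until $W$ first reaches $[K+\eps+c_0,\infty)$, then close the inventory so that $W=K+\eps$, and stop. The cost is at most $c_0+\Delta$, and the number of extra orders is bounded. The same can be done with $A$ in place of $W$, and this preserves price-blindness.

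\begin{Lemma}\label{long}
The limits $\Theta$ and $\Lambda$ exist and do not depend on $S_0$. There is $p\in(0,1]$ such that, for every strategy and all $t\ge0$, $h\ge1$, $\eta>0$,
\begin{equation}\label{block}
\E\big[e^{-\eta(W_{t+h}-W_t)}\,\big|\,\Fc_t\big]\ge\max\big(e^{-2\bar\lambda h},\ p\,e^{-2\eta c-h\Lambda(\eta)}\big).
\end{equation}
Moreover $0\le\Lambda\le2\bar\lambda$, and for each $\mu<\bar\mu$ there is $\eta>0$ with $\Lambda(\eta)>\eta\mu$.
\end{Lemma}

\begin{proof}
We may replace $G_T$ by $W_T$ in both limits. With $s$ the initial spread, let
\[
k_T(s)=\sup\E_s\Big[W_T-\gamma\int_0^TY_t^2\,dt\Big]\in[0,bT],\qquad j_T(s)=\inf\E_s[e^{-\eta W_T}]\in[e^{-\eta bT},1].
\]
Closing the inventory and restarting shows that $\min_sk_T(s)-c$ is superadditive in $T$, and that $e^{\eta c}\max_sj_T(s)$ is submultiplicative. Delay gives $|k_T(s)-k_T(s')|\le b\bar H$, so $\Theta$ exists by Fekete's lemma. The same lemma gives a number $\Lambda(\eta)\ge0$ such that
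\begin{equation}\label{fek}
\max_sj_T(s)=e^{-T\Lambda(\eta)+o(T)},\qquad\max_sj_T(s)\ge e^{-\eta c-T\Lambda(\eta)}\quad\mbox{for all }T\ge0 .
\end{equation}

Let $E\in\Gc_{t+h}$ be an event on which $\Pi_{t+h}=\Pi_t$. The integral $\int_t^{t+h}Y\,dB$ is centred given $\Fc_t\vee\Gc_\infty$. So \eqref{incr} and Jensen's inequality give
\[
\E\big[1_Ee^{-\eta(W_{t+h}-W_t)}\,\big|\,\Fc_t\big]\ge\Pb[E\,|\,\Fc_t].
\]
This proves the first bound in \eqref{block}. For the second, let $s^*$ maximize $j_{h-1}$, and use the last inequality on $[t,t+1]$ with $E=\{\Pi_{t+1}=\Pi_t,\ S_{t+1}=s^*\}$. By irreducibility, $\Pb[E|\Fc_t]\ge p$ for a constant $p>0$. Since the inventory $Y_{t+1}$ can be opened from zero at cost at most $c$, on $E$ we have $\E[e^{-\eta(W_{t+h}-W_{t+1})}|\Fc_{t+1}]\ge e^{-\eta c}j_{h-1}(s^*)$. With \eqref{fek}, this proves \eqref{block}. Taking $t=0$ shows that $\Lambda(\eta)$ is the limit for every $S_0$, and that $\Lambda\le2\bar\lambda$.

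If $\mu<\bar\mu$, choose $h$ and, for each $s$, a truncated strategy with $\E_s[W_h]>\mu h+c$. For small $\eta>0$ we get $\max_sj_h(s)<e^{-\eta(\mu h+c)}$, and \eqref{fek} gives $\Lambda(\eta)>\eta\mu$.
\end{proof}

\subsection{Two frontiers}

\noindent\textbf{1. Price-blind strategies and the inventory penalty}

\begin{Theorem}\label{blind}
For $0<\mu<\bar\mu$,
\[
\lim_{T\to\infty}\frac{\Vc_T^0(\mu)}T=\sigma^2J(\mu),\qquad J(\mu)=\sup_{\gamma>0}\frac{\mu-\Theta(\gamma)}\gamma\in\Big[\frac{\mu^2}{\vartheta^2},\bar y^2\Big].
\]
\end{Theorem}

\begin{proof}
We have $\bar\mu-\gamma\bar y^2\le\Theta(\gamma)\le\vartheta^2/(4\gamma)$, the second inequality by \eqref{mean}. This gives the range of $J$. Being convex, $J$ is continuous on $(0,\bar\mu)$. If $\E[G_T]\ge\mu T$, then $\gamma\,\E\int_0^TY_t^2dt\ge(\mu-\Theta(\gamma))T-o(T)$, uniformly in the strategy. So \eqref{var} gives the lower bound.

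For the upper bound, fix $\mu<\mu_1<\mu_2<\bar\mu$ and $v>J(\mu_2)$. We claim that for all large $h$ some price-blind strategy, started from the spread $\delta$, satisfies
\begin{equation}\label{pair}
\E[W_h]>\mu_2h,\qquad\E\int_0^hY_t^2\,dt<vh .
\end{equation}
By randomization, the pairs $h^{-1}(\E[W_h],\E\int_0^hY_t^2dt)$ of price-blind strategies form a convex set, which contains $(0,0)$. If \eqref{pair} is impossible, a line separates this set from $(\mu_2,\infty)\times(-\infty,v)$. So there is $\gamma_h\in[0,\mu_2/v]$ such that all price-blind strategies satisfy
\[
\frac1h\,\E\Big[A_h-\gamma_h\int_0^hY_t^2\,dt\Big]\le\mu_2-\gamma_hv .
\]
Freezing the path of $B$ turns any strategy into a price-blind one. By Fubini's theorem, the inequality therefore holds for all strategies. Its left side is $\bar y^2$-Lipschitz in $\gamma_h$. If \eqref{pair} were impossible for arbitrarily large $h$, a limit point $\gamma$ of $(\gamma_h)$ would satisfy $\Theta(\gamma)\le\mu_2-\gamma v$. This contradicts $\mu_2<\bar\mu$ if $\gamma=0$, and $v>J(\mu_2)$ otherwise. The claim follows.

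Fix such an $h$ with $(\mu_2-\mu_1)h\ge b\bar H+c$, and a truncated strategy satisfying \eqref{pair}. On each of $n=\lfloor T/h\rfloor$ consecutive blocks, run its delayed version with fresh randomization, and close the inventory at the end. Given the previous blocks, the increment of $A$ has mean at least $\mu_1h$ and bounded fourth moment. Hence $A_T\ge\mu_1nh+\Mc_n$ for a martingale $\Mc$, and $\E[\Mc_n^4]=O(T^2)$ by Burkholder's inequality.

Now stop $A$ at the target $K=\mu T+1$, and let $R=A_T-\eps-K$ for the stopped strategy. If the stopping level is reached, $R=0$. Otherwise, for large $T$, we have $\Mc_n\le R<c_0$ and $\Mc_n\le-(\mu_1-\mu)T/2$. The fourth moment bound then gives $\E|R|=O(1/T)$ and $\E[R^2]=O(1)$. So $\E[G_T]\ge\mu T$ for large $T$, and $\Var G_T\le\sigma^2vT+O(1)$ by \eqref{var}. Let $v\downarrow J(\mu_2)$ and $\mu_2\downarrow\mu$.
\end{proof}

\noindent\textbf{2. General strategies and exponential utility}

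\begin{Theorem}\label{all}
For $0<\mu<\bar\mu$,
\[
\lim_{T\to\infty}\frac1T\log\Vc_T(\mu)=-I(\mu),\qquad I(\mu)=\sup_{\eta>0}\big(\Lambda(\eta)-\eta\mu\big)\in(0,2\bar\lambda].
\]
\end{Theorem}

\begin{proof}
The range of $I$ comes from Lemma \ref{long}. Being convex, $I$ is continuous on $(0,\bar\mu)$.

\emph{Step 1: upper bound.} Take $\eta$ with $\Lambda(\eta)>\eta\mu$, and strategies with $\E[e^{-\eta G_T}]\le e^{-T\Lambda(\eta)+o(T)}$. Stop $W$ at the target $K=\mu T+1$. The new profit $G'$ equals $K$ if the stopping level is reached, and otherwise $G'=G_T<K+c_0$. Since $z^2\le C_\eta e^{\eta z}$ for $z\ge-c_0$,
\[
\E[(K-G')^2]\le C_\eta\,\E[e^{\eta(K-G_T)}]\le e^{-T(\Lambda(\eta)-\eta\mu)+o(T)} .
\]
This bounds $\Var G'$, and shows that $\E[G']\ge\mu T$ for large $T$. It remains to optimize over $\eta$.

\emph{Step 2: a change of measure.} For the lower bound, we tilt the law block by block, with a parameter adapted to the strategy. Fix $0<\mu_0<\mu_1<\mu_2<\mu$, a length $h\ge1$ with $(\mu_1-\mu_0)h\ge3c$, and a level $M\ge bh$ to be chosen below. Let $t_k=kh$ and $n=\lceil T/h\rceil$. Take any strategy, with profit $G_T$. Extend it by closing the inventory at $T$ and staying idle, so that $G_T\le W_{t_n}+c$. Put
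\[
\rho_k=\inf\{t>t_{k-1}:W_t-W_{t_{k-1}}\le-M\}\wedge t_k,\qquad\xi_k=(W_{\rho_k}-W_{t_{k-1}})\vee(-M),
\]
and $\phi_k(\eta)=\E[e^{-\eta(\xi_k-\mu_1h)}|\Fc_{t_{k-1}}]$ for $\eta\ge0$.

Consider the strategy that agrees with the given one until $\rho_k$, but replaces its market orders at $\rho_k$ by closing the inventory, and then stops. Executions do not lower $W$ and market orders do not raise it. So this strategy gains at least $\xi_k-c$ over the $k$-th block. Applying \eqref{block} to it gives
\begin{equation}\label{phi}
\phi_k(\eta)\ge\max\big(e^{(\eta\mu_0-2\bar\lambda)h},\ p\,e^{-hI(\mu_0)}\big),\qquad\eta\ge0 .
\end{equation}
The function $\phi_k$ is finite, continuous and convex, with $\phi_k(0)=1$. By \eqref{phi}, it has a smallest minimizer $\eta_k\in[0,2\bar\lambda/\mu_0]$, which is $\Fc_{t_{k-1}}$-measurable. Define a probability $\Qb$ by
\[
\frac{d\Qb}{d\Pb}=\prod_{k=1}^n\frac{e^{-\eta_k(\xi_k-\mu_1h)}}{\phi_k(\eta_k)} .
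\]
The first order condition at $\eta_k$ says that
\begin{equation}\label{foc}
\bar\xi_k:=\E_\Qb[\xi_k|\Fc_{t_{k-1}}]\le\mu_1h,\qquad\mbox{with equality if }\eta_k>0 .
\end{equation}

\emph{Step 3: lower bound.} The $k$-th factor of the density is a nonincreasing function of $\xi_k$, so it is nonpositively correlated with $(\xi_k)_+^2$. With \eqref{incr}, this gives
\[
\E_\Qb[(\xi_k)_+^2|\Fc_{t_{k-1}}]\le\E[(\xi_k)_+^2|\Fc_{t_{k-1}}]\le C_h^2,
\]
where $C_h$ depends neither on $M$ nor on the strategy. In particular $q_k=\Qb[\xi_k=-M|\Fc_{t_{k-1}}]$ satisfies $Mq_k\le C_h-\bar\xi_k$.

Let $\xi_k'$ be the right side of \eqref{incr} on $[\rho_k,t_k]$, so that $W_{t_k}-W_{t_{k-1}}\le\xi_k+\xi_k'$. Given $\Fc_{\rho_k}$, the variable $\xi_k'$ has the same law under $\Qb$ as under $\Pb$. It vanishes unless $\xi_k=-M$. Hence
\[
\E_\Qb[\xi_k+\xi_k'|\Fc_{t_{k-1}}]\le\bar\xi_k+bhq_k\le\Big(1-\frac{bh}M\Big)\bar\xi_k+\frac{bhC_h}M\le\mu_1h+\frac{bhC_h}M .
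\]
Choose $M$ so that the right side is less than $\mu_2h$. Under $\Qb$, the conditional second moments of $\xi_k$ and $\xi_k'$ are bounded, and $\sum_k\eta_k(\xi_k-\mu_1h)$ is a martingale by \eqref{foc}. By Chebyshev's inequality, the event
\[
\Big\{G_T\le\mu_2T,\quad\sum_{k=1}^n\eta_k(\xi_k-\mu_1h)\ge-T^{2/3}\Big\}
\]
has $\Qb$-probability at least $\frac12$ for large $T$, uniformly in the strategy. Using \eqref{phi} to bound $d\Pb/d\Qb$ on this event, we obtain
\begin{equation}\label{short}
\Pb[G_T\le\mu_2T]\ge\tfrac12\,p^n\exp\big(-nhI(\mu_0)-T^{2/3}\big).
\end{equation}
If $\E[G_T]\ge\mu T$, then $\Var G_T\ge(\mu-\mu_2)^2T^2\,\Pb[G_T\le\mu_2T]$. Thus
\[
\liminf_{T\to\infty}\frac1T\log\Vc_T(\mu)\ge-I(\mu_0)+\frac{\log p}h .
\]
Let $h\to\infty$, and then $\mu_0\uparrow\mu$.
\end{proof}

\begin{Remark}
Markov's inequality and \eqref{short} also give $T^{-1}\log\inf\Pb[G_T\le\mu T]\to-I(\mu)$. So the duality of \cite{HNS,Nag} holds in this model, without any regularity of $\Lambda$. The strategies that attain the two frontiers spend a bounded amount on round trips in order to end exactly at their target. The strategy of Section 3 makes no such trades.
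\end{Remark}

\subsection{Application to the one-tick book}

Let $w>0$ solve $we^w=\beta$, and put $\kappa_1=\lambda\big[1-(1+w/2)e^{-w}\big]$.

\begin{Theorem}\label{fee}
In the one-tick book:
\begin{itemize}
\item[(i)] For every $\eps\ge0$, we have $(\IR_T^0)^2\le\lambda\beta T$ for all $T$, and $(\IR_T^0)^2/T\to\lambda\beta$.
\item[(ii)] For every $\eps>0$, we have $T^{-1}\log\IR_T^2\to\kappa_1$. For $\eps=0$, the same limit holds if the supremum is restricted to $\E[G_T]\ge\underline G$, for any fixed $\underline G>0$.
\end{itemize}
\end{Theorem}

\begin{proof}
Here $\vartheta=\lambda\delta$. For every strategy, $\tilde B$ is a Brownian motion and $\tilde N$ is a Poisson process of rate $\lambda$ in the same filtration. So they are independent, and $\Xi=\sigma\tilde B+\delta\tilde N$ is a L\'evy process with
\[
\E[e^{-\theta\Xi_T}]=e^{-T\chi(\theta)},\qquad\chi(\theta)=\lambda(1-e^{-\theta\delta})-\tfrac12\sigma^2\theta^2 .
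\]
The maximum of $\chi$ is $\kappa_1$, attained at $\theta_*=w/\delta$.

Let $0<y\le y_0=\min(\bar y,\bar e,\bar\ell/2)$. Buy $y$ shares at time $0$, and then always post $2y$ on the side that reverses the position. Strategies of this kind appear in \cite{KM}. This one gives $G_T=y\,\Xi_T-y\delta-2\eps$. Hence $\Theta(\gamma)\ge\lambda\delta y-\gamma y^2$ and $\Lambda(\theta_*/y)\ge\kappa_1$.

(i) The bound is Proposition \ref{first}. For $y=y_0/2$ we have $\lambda\delta y<\bar\mu$ and $J(\lambda\delta y)\le y^2$, so the limit follows from Theorem \ref{blind}.

(ii) We have $I(\mu)\ge\kappa_1-\mu\theta_*/y_0$. Theorem \ref{all} with $\mu\downarrow0$ shows that the lower limit is at least $\kappa_1$. Conversely, in both cases there is a constant $\epsilon_0>0$ such that all the strategies considered satisfy $\E[G_T]+\eps\ge2\epsilon_0$. Let $d\Qb/d\Pb=\exp(-\theta_*\Xi_T+\kappa_1T)$. Since $\chi'(\theta_*)=0$, $\Xi$ is under $\Qb$ a centred L\'evy process with all exponential moments. So $\Mc=\int_0^T|Y_{t-}|\,d\Xi_t$ is centred under $\Qb$, with variance at most $CT$. The inequalities of Cantelli and Chernoff give, for large $T$,
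\[
\Qb[\Mc<\epsilon_0]\ge\frac{\epsilon_0^2}{\epsilon_0^2+CT},\qquad\Qb[\Xi_T<-T^{2/3}]\le e^{-T^{1/3}/C},
\]
with $C$ independent of the strategy. Therefore $\Pb[\Mc<\epsilon_0]\ge\exp(-\kappa_1T-O(T^{2/3}))$. On $\{\Mc<\epsilon_0\}$, \eqref{dom} gives $\E[G_T]-G_T\ge\E[G_T]+\eps-\epsilon_0\ge\E[G_T]/2$. Hence $\E[G_T]^2/\Var G_T\le4/\Pb[\Mc<\epsilon_0]$.
\end{proof}

\begin{Remark}
As $\beta\to0$, we have $\kappa\sim\lambda\beta$ and $\kappa_1\sim\lambda\beta/2$. The gap has a simple cause. The strategy of Section 3 enlarges its positions after losses, so it must start on a small scale to respect the size limits. A fee in \eqref{G}, or a floor on the mean profit, rules this out. For a random spread, we do not identify the exponent for mean profits of order $o(T)$.
\end{Remark}

\section{Numerical values}

\noindent\textbf{\emph{Exponents.}} Table \ref{t1} evaluates the formulas for the one-tick book. The bounds of Theorem \ref{main} differ by the factor $a$, which is close to $1$ when the price moves by several ticks between executions.

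\begin{table}[h!]
\centering
\begin{tabular}{|c|cccc|}
\hline
$\beta$&$a$&$u_*$&$\kappa/\lambda$&$\kappa_1/\lambda$\\
\hline
0.25&0.904&7.32&0.192&0.101\\
1&0.768&2.16&0.465&0.272\\
4&0.623&1.02&0.754&0.519\\
\hline
\end{tabular}
\caption{Free boundary and exponents.}\label{t1}
\end{table}

\noindent\textbf{\emph{Room for improvement.}} Table \ref{t2} uses $\lambda=0.05\,\mathrm s^{-1}$, which is the order of the execution rates estimated in \cite{GP}, with $\eps=0$ and the illustrative value $\beta=0.25$. It is not a recalibration of their backtest, which has a random spread and rebates. At their horizon of five minutes, the best ratio in this example is already at least twice that of any price-blind strategy. At fifteen minutes it is more than twenty times as large.

\begin{table}[h!]
\centering
\begin{tabular}{|c|c|c|}
\hline
$T$&price-blind strategies&all strategies\\
\hline
300 s&$\IR_T^0\le1.94$&$3.88\le\IR_T\le4.10$\\
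600 s&$\IR_T^0\le2.74$&$16.8\le\IR_T\le17.8$\\
900 s&$\IR_T^0\le3.36$&$71.2\le\IR_T\le75.0$\\
\hline
\end{tabular}
\caption{Bounds from Theorems \ref{main} and \ref{fee}.}\label{t2}
\end{table}

The gain comes from aiming at a fixed profit on a known date and giving up everything above it. Such dynamic rules are known to inflate Sharpe ratios \cite{GISW}. Our results measure how large this effect can be for a market maker. They also show that a policy which observes its own profit cannot in general be assessed by extrapolating its ratio with a square-root rule.

\end{document}
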